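# Broadcast Avalanches in Value-of-Information Censoring: Sharp Cost and Error Exponents for Large Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Value of Information based Distributed Sensing (VoIDS), an agent broadcasts its buffered measurements only if they would move the shared posterior by more than a threshold in Kullback–Leibler divergence. This paper asks whether the shared estimate improves when agents are added and the threshold stays fixed. The question is settled for a scalar mean observed in i.i.d. Gaussian noise, when first the time $t$ and then the number of agents $N$ tend to infinity. Simultaneous broadcasts set off avalanches of up to $N^{\gamma+o(1)}$ messages, where $\gamma=1-(3\cdot2^{-2/3}-1)^2\approx0.208$. The expected number of broadcasts is $N^{\gamma+o(1)}\log t$. The mean squared error is $N^{\gamma/2+o(1)}/t$, polynomially worse than that of one sensor working alone. If agents instead speak one at a time, most informative first, and re-evaluate after each message, the expected number of broadcasts is of order $\log N\log t$ and the network beats a single sensor.

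*Key words:* Censoring, Bayesian Parameter Estimation, Event-Triggered Communication, Extreme Values

## 1 INTRODUCTION

A sensor network can save communication by letting each agent decide whether its data are worth sending. In the VoIDS algorithm of Mu, Chowdhary and How [1], the agents hold a common posterior and keep their unsent measurements in buffers. The Value of Information (VoI) of a buffer is the Kullback–Leibler (KL) divergence by which it would change that posterior. Every agent whose VoI exceeds a threshold $V$ broadcasts.

This rule does not involve the number of agents, so sensors can be added without retuning it. One would expect the estimate to improve. However, the decisions are coupled. An agent with unusually high readings pulls the posterior upward, which makes agents with low readings more informative. If several of them answer together, they overcorrect and provoke a larger reply. This paper determines how far the reaction can go and what it costs.

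### 1.1 Related Work on Censoring and Cascades

Censoring has long been studied in decentralized detection [2,3], and divergence thresholds were used for message passing in [4]. The closest work is [1]. It shows that the gaps between VoIDS broadcasts diverge, and bounds the expected KL error to the centralized posterior by $N^2V$. Calvo-Fullana and How [5] carry VoI censoring over to filtering. Fellouris [6] proves asymptotic optimality of level-triggered estimation, where each sensor's trigger depends only on its own data.

Extreme values are known to govern large threshold-driven networks. Meister et al. [7] use them to show that level-triggered consensus loses to periodic triggering when there are many agents. Biroli et al. [8] solve a gas of Brownian particles with threshold resetting. In both models each event resets every agent, so events cannot set off further events. Waves of threshold crossings do occur in social evidence accumulation [9] and in integrate-and-fire networks [10], where a crossing recruits crossings of the same kind. In VoIDS the waves alternate in sign, and each wave also widens the threshold. To our knowledge, neither these avalanches nor the sharp dependence of VoIDS on $N$ has been identified before.

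### 1.2 Motivation and Contribution

We use the scalar Gaussian model that [1] applies to temperature data, with identically distributed sensors and any fixed $V>0$. Define

$$f(u)=\sqrt{1+u}-\frac{u}{1+u},\qquad g=\min_{u\ge0}f(u)=3\cdot2^{-2/3}-1,\qquad \gamma=1-g^2=0.2081\ldots\tag{1}$$

The minimum is attained at $u^*=2^{2/3}-1$.

For large $N$ and all sufficiently large $t$, we prove that VoIDS makes $N^{\gamma+o(1)}\log t$ broadcasts in expectation. Its mean squared error is $N^{\gamma/2+o(1)}/t$, compared with $1/t$ for the sample mean of one sensor. Its expected KL error is $N^{1+\gamma/2+o(1)}$, so the exponent 2 in [1] is replaced by the exact value $1.104\ldots$

The reason for (1) is geometric. An agent is silent while its buffered sum lies in an interval, and this interval tends to fit tightly around the $N$ sums. Suppose agents at one end multiply the posterior precision by $1+u$. In units of the old half-width, the new half-width is $\sqrt{1+u}$ and the center moves by $u/(1+u)$. The other end therefore comes in to $f(u)$, which exposes about $N^{1-f(u)^2}$ agents.

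We also show that the effect is caused by simultaneity. Borrowing the ordered transmissions of Blum and Sadler [11], we let the most informative agent speak first. This reduces both cost and error by polynomial factors.

Section 2 gives the model and probabilistic estimates. Section 3 studies the interval of silence. Section 4 treats VoIDS, Section 5 treats the ordered variant, and Section 6 concludes.

## 2 BACKGROUND

### 2.1 Gaussian Inference with Censoring

At each step $t=1,2,\dots$, each of $N$ agents takes an independent $\mathcal N(\theta,1)$ measurement. The shared posterior is $\mathcal N(m,1/\nu)$ with $m=\omega/\nu$, starting from fixed hyperparameters $\omega_0$ and $\nu_0>0$. The buffer of agent $i$ holds $n_i$ measurements with sum $S_i$. Its VoI, the KL divergence from the shared posterior to the posterior updated with that buffer, is

$$V_i=\frac12h\!\left(\frac{n_i}{\nu}\right)+\frac{(S_i-n_im)^2}{2(\nu+n_i)},\qquad h(x)=x-\log(1+x).\tag{2}$$

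The agent is *informative* if $V_i>V$. In a *round*, a nonempty set of informative agents, the *speakers*, broadcast and empty their buffers. Their $S_i$ are added to $\omega$ and their $n_i$ to $\nu$. As in [1], every broadcast reaches all agents within the step.

**Algorithm 1** VoIDS [1]

1. Each agent adds its new measurement to its buffer.
2. All informative agents, if any, speak in one round.

**Algorithm 2** Ordered VoIDS (O-VoIDS)

1. Each agent adds its new measurement to its buffer.
2. While some agent is informative, one with the largest $V_i$ speaks alone, and all agents recompute (2).

Algorithm 1 follows the description and the error definition in [1, Section 4], where the informative set is determined before the posterior is updated.

A subscript $t$ denotes a value at the end of step $t$. The *beginning* of a step is the moment after line 1. Let $k[t]$ count the broadcasts at step $t$, and let $M[t]=\sum_{s\le t}k[s]$. Relays are not counted. If the centralized posterior has mean $m^c_t$ and precision $\nu^c_t=\nu_0+Nt$, the KL error of [1] is

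$$e[t]=\tfrac12h(\nu_t^c/\nu_t-1)+\tfrac12\nu_t^c(m_t-m_t^c)^2.\tag{3}$$

Constants $c,C>0$ may change from line to line and depend only on $V$, $\theta$ and the prior. Throughout, $N$ is large and time is sufficiently large depending on $N$. All $o(1)$ terms are taken in this order.

By translation, take $\theta=0$ in the proofs. Write the measurements as unit increments of independent Brownian motions $W_i$. If $\tau_i$ is the time of agent $i$'s latest broadcast, or $0$ if there is none, then

$$\nu=\nu_0+\sum_i\tau_i,\quad\omega=\omega_0+\sum_iW_i(\tau_i),\quad n_i=t-\tau_i,\quad S_i=W_i(t)-W_i(\tau_i).\tag{4}$$

For a round, primes denote values after it, and $u=\nu'/\nu-1$.

### 2.2 Probabilistic Estimates

Let

$$H_t=1+\max_i\sup_{0\le p<q\le t}\frac{|W_i(q)-W_i(p)|}{t^{1/4}(q-p)^{1/4}}.$$

The $1/4$-Hölder seminorm of Brownian motion on $[0,1]$ has a Gaussian tail, by Fernique's theorem [12]. By scaling, $\mathbb P(H_t>x)\le CNe^{-cx^2}$ and $\mathbb EH_t^8\le CN$.

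**Lemma 1** For both algorithms, $\nu_t\ge ct$, and every speaker at step $t$ has $n_i\ge ct/(NH_t^4)$. The second moments of $tm_t^2$ and $M[t]-M[t/e]$ are at most $CN^5$.

**Proof** If someone speaks at step $t$, then $\nu_t\ge t$. Otherwise $h(n_1/\nu_t)\le2V$, so $t=\tau_1+n_1\le C\nu_t$. Hence (4) gives $|m|\le CNH_t/\sqrt t$ throughout step $t$.

By (2), a speaker has $h(n_i/\nu)>V$ or $|S_i|+n_i|m|>\sqrt{V\nu}$. Since $|S_i|\le H_tt^{1/4}n_i^{1/4}$, the bound on $n_i$ follows. At most $Nt$ measurements are sent by time $t$, so $M[t]-M[t/e]\le CN^2H_t^4$. ∎

Fix a large integer $T$ and the window $I=[T,TN^{17}]$. Put

$$L=\log N,\quad \varepsilon=L^{-1/2},\quad D=40\log L,\quad b=b(t)=\sqrt{2tL},\quad \ell=\ell(t)=\frac b{2L}=\frac tb.$$

The *level* of agent $i$ on side $\pm$ is $(\pm W_i(t)-b)/\ell$. Let $F^\pm(t,y)$ count the agents with $\pm W_i(t)\ge y$, and let $\mu(t,y)$ be its expectation. Gaussian tail estimates give $\mu(t,b)\le1$ and $\mu(t,b-D\ell)\ge2L^{39}$.

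**Lemma 2** There is a constant $A\ge2$ such that, with probability at least $1-N^{-11}$, the following hold for all $t\in I$.

- **(G1)** $|W_i(q)-W_i(p)|\le Ab\,((q-p)/t)^{1/4}$ for all $i$ and $0\le p\le q\le t$.
- **(G2)** $F^\pm(t,y)\ge\mu(t,y)/2$ for $0\le y\le b-D\ell$.
- **(G3)** For each $x\in[1/2,1]$, at most $N^{1-x^2+\varepsilon}$ agents have $|W_i(t)-W_i(p)|\ge xb$ for some $p\le t$.
- **(G4)** Outside one set of at most $30\sqrt L$ *exceptional* agents, $|W_i(t)-W_i(p)|\le(1+\varepsilon)b\max\{1/2,1-p/t\}^{1/2}$ for all $p\le t$.

With probability at least $1-\exp(-L^{0.7})$, the following hold for all $s,t\in I$.

- **(G5)** If $p\le s\le t$ and $|W_i(s)-W_i(p)|\ge(1-\varepsilon)b(s)$, then $|W_i(t)-W_i(s)|\le b(t)/2$. If also $t\ge(1+L^{-1/4})s$, then $|W_i(t)|<(1-\varepsilon)b(t)$.
- **(G6)** $|F^\pm(t,y)-\mu(t,y)|\le L^{0.9}$ whenever $y\le b$ and $\mu(t,y)\le L/V$.

With probability at least $1-L^{-3}$:

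- **(G7)** $|W_i(t)-W_i(p)|\le b+D\ell$ for all $i$, $t\in I$ and $p\le t$.

**Proof** For (G1), apply the tail bound for $H_t$ at $O(L)$ dyadic times.

For the rest, round times in $I$ to a geometric grid of ratio $1+L^{-12}$. Round the start of an increment ending at $t$ to a multiple of $tL^{-12}$, and round thresholds to multiples of $bL^{-3}$. On (G1), this changes increments by $O(\ell L^{-2})$ and the relevant values of $\mu$ by factors $1+O(L^{-2})$. There are $O(L^{25})$ rounded increments per agent and $L^{O(1)}$ cases in all. It suffices to bound each case with this much slack.

Chernoff's bound gives failure probability $\exp(-cL^{39})$ for (G2). Bernstein's inequality gives $\exp(-cL^{0.8})$ for (G6). In (G3) the count is binomial with mean $\lambda\le L^{O(1)}N^{1-x^2}$, and it reaches $k$ with probability at most $(e\lambda/k)^k$. In (G4) the agents are exceptional independently, each with probability at most $L^{O(1)}N^{-1-\varepsilon}$. The failure probability is then at most $(L^{O(1)}e^{-\sqrt L})^{30\sqrt L}\le N^{-20}$. For (G7), the whole union bound is $CL^{25}e^{-D}$.

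The first part of (G5) concerns two independent increments. They are both large with probability at most $N^{-5/4+o(1)}$, which survives a union over agents. For the second part, let $X=(W_i(s)-W_i(p))/\sqrt s$ and $Y=W_i(t)/\sqrt t$. Both $X+Y$ and $X-Y$ have variance at most $4-\frac23L^{-1/4}$. Thus $|X|,|Y|\ge(1-2\varepsilon)\sqrt{2L}$ has probability at most $4N^{-1}\exp(-L^{3/4}/7)$. ∎

On (G1), Lemma 1 and $\nu\le2Nt$ show that

$$\text{every round in }I\text{ has }u\ge N^{-3},\text{ and }I\text{ contains at most }N^3\text{ rounds.}\tag{5}$$

Call a step *calm* if all $V_i\le V-\delta$ at its end, where $\delta$ is given by the next lemma. The lemma rules out simultaneous broadcasts that arise by coincidence.

**Lemma 3** For VoIDS there is $\delta=\delta(N)\in(0,N^{-4}]$ such that, for all large $T$, the probability that (G1) holds and (G8) fails is at most $N^{-11}$.

- **(G8)** After any calm step in $I$, the next round in $I$ has one speaker. Every interval $[t,(1+1/N)t]\subset I$ contains a calm step.

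**Proof** Let $s\in I$ be a stopping time at which the inequalities (G1) hold. Let $\tilde V_i(t)$ be the VoI at time $t\ge s$ if no further round takes place. Given the past at $s$, these processes are independent. With $v=(t-s)/s$ and $w=(W_i(t)-W_i(s))/\sqrt s$,

$$\tilde V_i(t)=\frac12h\!\left(\frac{\alpha+v}K\right)+\frac{(x+w-(\alpha+v)y)^2}{2(K+\alpha+v)}.$$

Here $(K,\alpha,x,y)=(\nu/s,\ n_i/s,\ S_i/\sqrt s,\ m\sqrt s)$ is bounded in terms of $N$, and $K\ge c$. Bounding the Gaussian density of $w$ gives

$$\mathbb P\big(|\tilde V_i(t)-V|\le\kappa\mid\text{past at }s\big)\le C_N\sqrt{\kappa s/(t-s)}\qquad(t\in I,\ t>s).\tag{6}$$

Give step $t$ the weight $1/t$. Apply (6) with $\kappa=\delta$ at $s=T$ and at the first $N^3$ round times. On (G1), the non-calm steps after $T$ without a round have expected total weight at most $C_N\sqrt\delta$. Steps with a round have total weight at most $N^3/T$. Each interval in (G8) has weight at least $1/(2N)$. For small $\delta$, Markov's inequality gives the second assertion.

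For the first assertion it suffices to consider $N^3+1$ stopping times $s$: the first calm step at or after $T$, and the first at or after each round. Let $T_i$ be the first step after $s$ with $\tilde V_i>V$. By conditional independence, the probability that $T_i=T_j\in I$ for given $i\neq j$ is at most $\max_{t\in I}\mathbb P(T_i=t)$.

If $t-s\le\eta s$, the event $T_i=t$ requires $\tilde V_i(t)-\tilde V_i(s)\ge\delta$. Its probability tends to zero uniformly as $\eta\to0$. If $t-s>\eta s$, it requires $|\tilde V_i(t)-V|\le\kappa$ or $|\tilde V_i(t)-\tilde V_i(t-1)|>\kappa$. The first event is bounded by (6). The second has uniformly vanishing probability as $T\to\infty$. Choose $\eta$, then $\kappa$, then $T$. ∎

## 3 GEOMETRY OF THE VALUE OF INFORMATION METRIC

In this section and Section 4.1, assume (G1)–(G4), and also (G8) for VoIDS. All steps lie in $I$.

Put $r=\sqrt{2V\nu}$. By (2), agent $i$ is uninformative exactly when

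$$(S_i-n_im)^2\le R(n_i)^2,\qquad R(n)^2=(\nu+n)\big(2V-h(n/\nu)\big)\le r^2+2Vn.\tag{7}$$

Call $r-t|m|$ the *margin*. Call an agent *old* if $\tau_i\le tL^{-12}$. By (G1), an old agent has $|S_i-W_i(t)|\le AbL^{-3}$.

**Lemma 4** Suppose $\nu_t\le L^{14}t$. On each side, at least $L^{38}$ agents remain old throughout step $t$ and have level at least $-D$. Moreover,

$$r-t|m|\ge b-2D\ell\tag{8}$$

at the beginning of the step for VoIDS, and at its end for O-VoIDS. Consequently, for every step $t\in I$,

$$\nu_t\ge(1-2D/L)\,Lt/V.\tag{9}$$

**Proof** By (4), at most $L^{26}$ agents are not old at the end of the step. So (G2) gives the first claim. Take one of these agents on the side opposite to $m$. It is uninformative at the stated moment, so

$$b-D\ell-AbL^{-3}+(1-L^{-12})t|m|\le\sqrt{r^2+2Vt}.$$

This gives $r\ge b/2$ and $t|m|\le CL^7\sqrt t$. Hence the right side is at most $r+2V\ell$, and $L^{-12}t|m|\le\ell$. This proves (8), and (9) follows. If $\nu_t>L^{14}t$, then (9) is trivial. ∎

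From step $T+1$ on, (9) gives $r\ge(1-o(1))b$ and $n_i/\nu\le C/L$. Since $h(x)\le x^2/2$,

$$r\le R(n)\le r+2V\ell,\qquad R(n)=r+Vn/r+O(rn^2/\nu^2).\tag{10}$$

Thus a speaker has $|S_i|+n_i|m|>r$, and $|S_i|$ exceeds the margin. If $|S_i|>r/2$, then (G1) gives $n_i\ge ct$. Every speaker therefore satisfies

$$n_i\ge ct\qquad\text{or}\qquad n_i|m|>r/2\ge|S_i|.\tag{11}$$

The new mean is a convex combination of $m$ and the ratios $S_i/n_i$, so every round obeys

$$|m'|\le\max\{|m|,Cb/t\}.\tag{12}$$

**Lemma 5** There is a constant $\Lambda\ge20A$ such that any VoIDS step after $T$ that has a round and ends with $r\ge\Lambda b$ is calm.

**Proof** Speakers end with zero VoI. A silent agent $j$ has $n_j|m|\le Ab+R(n_j)\le Cr$. By (11), $n_j\le Cn_i$ for every speaker $i$. The pooled mean $\bar z=\sum S_i/\sum n_i$ of the speakers therefore satisfies $|S_j-n_j\bar z|\le C_1b$ for a constant $C_1$.

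Since $m'=(m+u\bar z)/(1+u)$, convexity gives

$$(S_j-n_jm')^2\le\frac{(S_j-n_jm)^2+uC_1^2b^2}{1+u},\qquad h(n_j/\nu')\le\frac{h(n_j/\nu)}{1+u}.$$

If $\Lambda\ge2C_1$, then $C_1^2b^2/(2\nu')\le V/4$. Hence $V_j'\le V(1+u/4)/(1+u)\le V-N^{-4}$ by (5). ∎

Call a state *wide* if $r\ge\Lambda b$, and *narrow* otherwise.

**Lemma 6** Let $(m,\nu)$ be a state during step $s>T$. Suppose that every round from then until the end of step $t$ has one speaker and starts with $r\ge10Ab$. Then

$$|m_t|\sqrt{\nu_t}\le|m|\sqrt\nu,\qquad \nu_t\le\max\{\nu,\ C(t|m|\nu^{3/4})^{4/5}\}.$$

In particular, $\nu_t\le C\nu(t/s)^{4/5}$ if initially $s|m|=O(r)$. Moreover, for both algorithms, some step in $(T,TN^{11}]$ ends narrow.

**Proof** In such a round, $n_i|m|\ge0.9r\ge9|S_i|$ and $u\le1$. Thus $|\omega'|\le|\omega|(1+u/9)\le|\omega|(1+u)^{1/4}$. So $\Psi=|m|\nu^{3/4}$ does not increase, and neither does $|m|\sqrt\nu$. Also, $t|m|\ge0.9r$ gives $\nu^{5/4}\le Ct\Psi$ before the round, and $\nu'\le2\nu$. This proves the bounds.

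Suppose all steps in $(T,TN^{11}]$ end wide. Since $\nu_{T+1}\le2NT$, (9) forces a round at some step $s\in(T+1,TN^2]$. At its end, $\Psi\le N^2s^{1/4}$ by (4) and (G1). All later rounds up to $TN^{11}$ have one speaker; for VoIDS this follows from Lemma 5 and (G8). At $t=TN^{11}$ we get $\nu_t\le\max\{2Ns,\ CN^{8/5}t^{4/5}s^{1/5}\}\le t$, contradicting (9). ∎

## 4 AVALANCHES IN VoIDS

### 4.1 Upper Bounds

**Lemma 7** If a round after step $T$ starts with margin at least $(1-\varepsilon)b$, it ends with margin at least $(g-C\varepsilon)b$.

**Proof** Each speaker has $|S_i|\ge(1-\varepsilon)b$. For a nonexceptional speaker, (G4) gives $n_i\ge(1-4\varepsilon)t$ and $|S_i|\le(1+C\varepsilon)bn_i/t$. Exceptional speakers contribute at most $30\sqrt L\,Ab\,t/\nu\le C\varepsilon b$ to $t|m'|$. Therefore

$$r'-t|m'|\ge r\sqrt{1+u}-\frac{t|m|+bu}{1+u}-C\varepsilon b\ge(r-t|m|)\sqrt{1+u}-\frac{bu}{1+u}-C\varepsilon b.$$

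The right side is at least $(1-\varepsilon)f(u)b-C\varepsilon b$, and $f(u)\ge g$. ∎

A *spell* is a maximal run of steps ending wide that follows a step after $T$ ending narrow.

**Lemma 8** Throughout a spell that starts at step $s$,

$$\nu_t\le C\nu_s(t/s)^{4/5},\qquad\text{where }\nu_s\le sN^{\gamma+C\varepsilon}.\tag{13}$$

The spell does not reach time $s(\nu_s/s)^5$. For $TN^{12}\le t\le TN^{16}$,

$$M[t]-M[t/e]\le N^{\gamma+C\varepsilon},\qquad tm_t^2\le N^{\gamma/2+C\varepsilon}.$$

**Proof** Step $s-1$ ends narrow, so (8) holds at its beginning. By Lemma 7, step $s$ begins with margin at least $(g-C\varepsilon)b$; the passage of one time step has negligible effect. By (G3), step $s$ has at most $N^{\gamma+C\varepsilon}$ speakers. This bounds $\nu_s$. The positive margin and (12) give $s|m_s|\le Cb(s)$.

By Lemma 5 and (G8), later rounds in the spell have one speaker. Lemma 6 gives (13) and

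$$|m_t|\sqrt{\nu_t}\le C\sqrt{L\nu_s/s}\le N^{\gamma/2+C\varepsilon}.$$

Comparing (13) with (9) bounds the duration.

By Lemma 6, every step after $TN^{11}$ ends narrow or lies in a spell. So $\nu_t\le tN^{\gamma+C\varepsilon}$ at all such steps. By (4), some agent with $n_j\ge t/2$ is then silent at step $t+1$, which gives $t|m_t|\le Cr_t$. Thus $tm_t^2\le C|m_t|\sqrt{\nu_t}$ in a spell, and $tm_t^2\le CL$ otherwise. Finally, (11) now gives $n_i\ge ct$ for every speaker, so $M[t]-M[t/e]\le C\nu_t/t$. ∎

### 4.2 Lower Bounds

We now show that the worst case of Lemma 7 occurs often enough to determine the expectations. Assume (G1)–(G6) and (G8), and consider steps $t\ge TN^{12}$. Define the two *gates*

$$a_\pm=(r\pm tm-b)/\ell .$$

They locate the ends of the interval of silence on the scale of levels.

**Lemma 9** Suppose step $t$ begins with $\nu\le L^2t$.

(a) If agent $i$ is not old, its last broadcast sum had absolute value at least $(1-\varepsilon)b(\tau_i)$, and now $|S_i|\le b/2$. It is therefore silent if the margin is at least $b/2$.

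(b) Suppose $|a_\pm|=O(D)$. An old agent is informative exactly when its level on some side $\pm$ exceeds $a_\pm+V+o(1)$. In a round with $O(D)$ speakers of level $O(D)$, each speaker changes the gate on its own side by $3V+O(D/L)$ and the other gate by $-V+O(D/L)$. The passage of time $v\ell^2$, with $v=O(1)$, lowers both gates by $v/2+O(vD/L)$.

(c) Suppose the step has one speaker and $\nu_t\le L^2t$. Suppose it begins with $m\ge0$, $a_+\ge2D$, and all levels on side $+$ at most $D$. Then the speaker is old and has $S_i<-(r-tm)\le-b+2D\ell$. The round moves each gate by $O(1)$, and the step is calm. The same holds with signs reversed.

**Proof** (a) We have $\nu_{\tau_i}\le L^2t\le L^{14}\tau_i$. Apply (8) at step $\tau_i$, and then (G5).

(b) Here $r=b(1+O(D/L))$ and $\nu=(Lt/V)(1+O(D/L))$. For an old agent, $S_i-n_im=W_i(t)-tm+o(\ell)$, and $R(n_i)=r+V\ell+o(\ell)$ by (10). Up to factors $1+O(D/L)$, a speaker on side $\pm$ adds $Vt/r=V\ell$ to $r$ and $\pm tb/\nu=\pm2V\ell$ to $tm$. The last claim follows from $db/dt=1/(2\ell)$ and $|m|=O(D\ell/t)$.

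(c) By (8) and (a), the speaker is old. Every agent has $S_j-n_jm\le r-(D-1)\ell$. For old agents this follows from the hypotheses, and for the others from (a). Hence the speaker has $S_i-n_im<-r$. Also $0<t(m-m')\le Ctr/\nu\le C\ell$ and $r'-r\le2V\ell$.

Let $j$ be silent. If $S_j-n_jm'\le0$, the absolute value of this quantity has not increased. So $V_j'\le V_j(\nu+n_j)/(\nu'+n_j)\le V/(1+u/2)$. Otherwise $0<S_j-n_jm'\le r-\ell$, and (7) and (10) give $V_j'\le V-cr\ell/\nu\le V-cL^{-2}$. In both cases $V'_j\le V-N^{-4}$, using (5). ∎

Call a step *primed* if, at its end:

- the larger gate lies in $[9D,10D]$;
- the smaller gate is at least $-3D$;
- there has been a calm step in $I$ with no round after it.

**Lemma 10** Suppose step $s\le TN^{15}$ is calm and ends with a gate above $10D$. Let $s'\ge s$ be the first step that ends narrow. Then a primed step occurs by time $L^3s'$, provided all levels stay at most $D$ from $s'$ until it does.

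**Proof** By Lemma 5 and (G8), rounds between $s$ and $s'$ have one speaker and give calm steps. We continue by induction from $s'$, as long as the larger gate exceeds $10D$. The next round has one speaker by (G8). Any new spell thus starts with $\nu_t\le CLt$, and (13) gives $\nu_t\le CLt$ throughout. So Lemma 9(c) applies, and the step is calm.

The gates move by $O(1)$ per step. By (8), the first step $\sigma$ that ends with both gates at most $10D$ is therefore primed.

To bound $\sigma$, consider a round in $(s',\sigma]$, say with $m\ge0$. Its speaker has level at most $D$, so $a_-\le D+1$. Hence $tm=(a_+-a_-)\ell/2\ge4D\ell$, and (9) gives $\omega\ge cDb>Ab\ge|S_i|$. As $S_i<0$, the round decreases $|\omega|$.

It follows that a round at $t\le\sigma$ requires $b(t)\le|\omega_{s'}|$. By (8) at step $s'+1$, we have $|\omega_{s'}|\le CLb(s')$, so $t\le CL^2s'$. Thus $\nu_t\le CL^3s'$ for all $t\le\sigma$, and (9) forces $\sigma\le CL^2s'$. ∎

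**Change of measure.** We start avalanches by steering a few agents. A *maneuver* begins at a stopping time $s$ and lasts $3\Delta$, where $\Delta=\varepsilon\ell(s)^2$. Using the past, it selects at most $CD$ agents. To each of their paths it adds a continuous piecewise linear function that vanishes outside $[s,s+3\Delta]$ and has slope at most $CD\ell/\Delta$ in absolute value.

The number of maneuvers will be bounded independently of $N$. Steering stops if an instruction cannot be carried out within these limits. The added drift $\xi$ then always satisfies

$$\int\|\xi\|^2dt=O(D^3\ell^2/\Delta)=O(D^3\sqrt L)\le L^{0.6}.$$

Let $\mathbb Q$ be the law of the steered paths $W=B+\int\xi\,dt$, where $B$ is a standard Brownian motion in $\mathbb R^N$. Girsanov's theorem [13] gives $d\mathbb Q/d\mathbb P=\exp(\int\xi\cdot dW-\frac12\int\|\xi\|^2dt)$. The second moment of this density is at most $\exp(L^{0.6})$. By Cauchy–Schwarz, for every event $E$,

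$$\mathbb Q(E)^2\le\mathbb P(E)\exp(L^{0.6}).\tag{14}$$

The following therefore hold with $\mathbb Q$-probability $1-o(1)$.

1. $W$ satisfies (G1)–(G6) and (G8), by (14).
2. $B$ satisfies (G7). So every agent not currently being shifted has levels at most $D$.
3. During each maneuver, each selected $B_i$ moves by at most $\varepsilon^{1/4}\ell$. The failure probability here is $O(De^{-cL^{1/4}})$.

We work on this event. Since $b$ moves by $O(\varepsilon\ell)$ during a maneuver, the selected agents follow their prescribed levels up to $o(1)$. We always select old agents whose level on the required side lies in $[-D,D]$. Lemma 4 supplies enough of them.

**Lemma 11** Fix $u\in(0,u^*]$ and put $\beta=1-f(u)^2$. After a primed step $\sigma\le TN^{15}$, two maneuvers produce a round with $N^{\beta+o(1)}$ speakers at some step $s\le2\sigma$. At its end,

$$\nu_s=sN^{\beta+o(1)},\qquad b(s)/3\le s|m_s|\le3b(s).$$

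No further round occurs before time $sN^{\beta/2-o(1)}$.

**Proof** By symmetry, assume $a_+$ is the larger gate.

*Opening the smaller gate.* Move $\lceil3D/V\rceil$ agents to level $3D$ on side $-$, and then back. While $a_+\ge4D$, Lemma 9(c) and (G8) show that each round has one speaker, on side $-$, and gives a calm step. By Lemma 9(b), the round raises $a_-$ by $3V+O(D/L)$ and leaves it at most $3D+C$.

Initially $a_-\ge-3D$, so there are at most $(2D+C)/V$ rounds. Consequently $a_+$ stays above $7D-C$, and $m$ stays nonnegative. Some selected agent never speaks, so $a_-$ reaches at least $3D-C$. At the end, both gates lie in $[2D,10D+1]$.

*Choosing the moment.* Define $x\in(-D,0)$ by $\mu(t,b+x\ell)=uL/V$. This number does not depend on $t$. Wait for a time at most $2V\ell^2$, until

$$a_++4V-x=jV+o(1)$$

for an integer $j=O(D)$. This is possible by Lemma 9(b). No one speaks meanwhile, since all levels are at most $D$. From now on, $a_\pm$ denote the gates at the end of the wait.

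*Starting the avalanche.* In the first third of a new maneuver, move $j$ agents to level $a_-+V/2$ on side $-$. In the second third, hold them there and move one agent to level $a_++V+1$ on side $+$. In the last third, remove the shifts. Four rounds occur at consecutive steps in the second third.

*Round 1.* The agent on side $+$ speaks alone. The level needed to speak on side $-$ falls from $a_-+V+o(1)$ to $a_-+o(1)$.

*Round 2.* Exactly the $j$ waiting agents speak. The level needed on side $+$ becomes $a_++4V-jV+o(1)=x+o(1)$.

*Round 3.* The speakers are the old agents whose level on side $+$ exceeds $x+o(1)$. By (G6), $(u+o(1))L/V$ agents have such a level. We check that almost all of them are old.

By Lemma 9(a), (G5) and (G1), any that is not old broadcast at least $ct$ measurements after time $t/(1+L^{-1/4})$. Currently $\nu=(1+O(D/L))Lt/V$. By (9), only $O(L^{3/4}t)$ measurements have been broadcast since that time. So only $O(L^{3/4})$ of these agents are not old.

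Each speaker has $S_i=(1+o(1))b$. Thus the round ends with

$$r=\big(\sqrt{1+u}+o(1)\big)b,\qquad tm=\Big(\frac u{1+u}+o(1)\Big)b.$$

*Round 4.* The margin is now $(f(u)+o(1))b$, with $g\le f(u)<1$. By Lemma 9(a), only old agents speak. None speaks on side $+$, because all $|W_i|\le(1+o(1))b$. The speakers are thus the old agents with $W_i(t)\le-(f(u)+o(1))b$. At most $L^{14}$ agents are not old, so (G2) and (G3) give $N^{\beta+o(1)}$ speakers.

Each of them has $-2b\le S_i\le-b/2$ and $n_i=(1-o(1))t$. Their data dominate both hyperparameters, which gives the claims on $\nu_s$ and $m_s$.

At a later time $\lambda s$, and until the next round, (G1) gives $|S_i-n_im_s|\le(A+3)\lambda b(s)$ for every agent. Since $r_s=N^{\beta/2+o(1)}b(s)$, the last claim follows. ∎

### 4.3 Cost and Error

**Theorem 1** Consider VoIDS in the scalar Gaussian model of Section 2.1, with fixed $V>0$. For every $\eta>0$ there is $N_0$ such that, for each $N\ge N_0$ and all sufficiently large $t$,

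$$\mathbb P\Big(\max_{t/N\le s\le t}k[s]>N^{\gamma+\eta}\Big)\le N^{-10},\qquad \mathbb P\Big(\max_{t/N\le s\le t}k[s]\ge N^{\gamma-\eta}\Big)\ge N^{-\eta},$$

and

$$\begin{aligned}
N^{\gamma-\eta}&\le \mathbb E\,M[t]/\log t\le N^{\gamma+\eta},\\
N^{\gamma/2-\eta}&\le t\,\mathbb E(m_t-\theta)^2\le N^{\gamma/2+\eta},\\
N^{1+\gamma/2-\eta}&\le\mathbb E\,e[t]\le N^{1+\gamma/2+\eta}.
\end{aligned}$$

**Proof** Take $T=\lceil tN^{-15}\rceil$.

*Upper bounds.* Lemma 8 applies with probability at least $1-N^{-10}$, which gives the first inequality. By Lemma 1 and Cauchy–Schwarz, the complementary event contributes $o(1)$ to the expectations of $tm_t^2$ and $M[t]-M[t/e]$. This bounds the mean squared error. Summing over $t,t/e,t/e^2,\dots$ bounds the cost.

*Reaching a primed step.* Work under $\mathbb Q$, on the event of Section 4.2. If $r\le b+11D\ell$ at the end of step $TN^{12}$, move $\lceil14D/V\rceil$ agents to level $25D$ on side $+$, and then back.

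Suppose $r\le b+11D\ell$ persisted throughout this maneuver. Then (8) would keep both gates in $[-2D,24D+1]$, so every selected agent would speak. That would raise $r$ by at least $(14-o(1))D\ell$, although it has room to rise by only $(13+o(1))D\ell$.

In either case, then, $r>b+11D\ell$ at some step. Since $r$ never decreases, (G8) supplies a calm step just after the maneuver, if there was one, with a gate above $10D$. As $5\gamma<2$, Lemmas 8 and 10 give a primed step before $TN^{14}$.

*Timing the avalanche.* Fix $\beta_0\in(0,\gamma/20)$. By continuity of $f$, Lemma 11 is available with $\beta=\beta_0$. Apply it whenever the current primed step satisfies $\sigma<tN^{-\gamma/2+\beta_0}$. By Lemmas 8, 10 and 11, the first primed step $\sigma'$ after the resulting avalanche satisfies

$$N^{\beta_0/3}\le\sigma'/\sigma\le N^{6\beta_0}.$$

After at most $45/\beta_0+1$ repetitions we reach a primed step with

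$$tN^{-\gamma/2+\beta_0}\le\sigma\le tN^{-\gamma/2+7\beta_0}.$$

Now apply Lemma 11 with $u=u^*$. It gives $k[s]\ge N^{\gamma-\beta_0}$ at a step $s\in[\sigma,2\sigma]\subset[t/N,t]$. No round follows up to time $t$, so

$$tm_t^2\ge\frac{2L}{9}\cdot\frac ts\ge N^{\gamma/2-7\beta_0}.$$

These conclusions have $\mathbb Q$-probability $1-o(1)$. By (14), they have $\mathbb P$-probability at least $\frac12\exp(-L^{0.6})=N^{-o(1)}$. Taking $\beta_0$ small proves the second inequality and the lower bound on the mean squared error. Summing over the disjoint intervals ending at $t,t/N^2,t/N^4,\dots$ proves the lower bound on the cost.

*KL error.* By (3) and Lemma 1,

$$\tfrac14\nu^c_tm_t^2-\tfrac12\nu^c_t(m^c_t)^2\le e[t]\le CN+\nu^c_tm_t^2+\nu^c_t(m^c_t)^2.$$

Since $\mathbb E\,\nu^c_t(m^c_t)^2\to1$ and $\nu_t^c\sim Nt$, the last claim follows from the bounds on the mean squared error. ∎

## 5 ORDERED VoIDS

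### 5.1 Cost and Error

In O-VoIDS the first reply to a broadcast corrects the posterior before a second reply is sent. This prevents overcorrection. The algorithm needs several rounds to fit within a step, and a way to select the largest VoI, such as the value-dependent transmission delays of [11]. Any cost of this selection is not counted.

**Theorem 2** Consider O-VoIDS in the scalar Gaussian model of Section 2.1, with fixed $V>0$. As first $t$ and then $N$ tend to infinity,

$$\mathbb E\,M[t]=(1+o(1))\frac{\log N}V\log t,\qquad \mathbb E\,\nu_t=(1+o(1))\frac{\log N}V\,t,$$

$$t\,\mathbb E(m_t-\theta)^2\le C\frac{(\log\log N)^2}{\log N},\qquad \frac{cN}{\log N}\le\mathbb E\,e[t]\le\frac{CN(\log\log N)^2}{\log N}.$$

**Proof** Choose $T$ as in Theorem 1, and first assume (G1)–(G4).

Suppose a step $t\ge TN^{11}$ ends wide. Let $s-1$ be the last earlier step that ends narrow; it exists by Lemma 6. By (8) and (12), $s|m|\le Cb(s)$ throughout step $s$. Each round has one speaker, so the first wide state in that step has $\nu\le CLs$. Lemma 6 gives $\nu_t\le CLt$.

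This bound also holds at steps that end narrow. By (8) and (12), all states after step $TN^{11}$ then have $t|m|\le Cb$. By (11), all speakers have $n_i\ge ct$. Hence $\nu_t/t$, $tm_t^2$ and $M[t]-M[t/e]$ are $O(L)$ for $t\ge TN^{12}$. Together with Lemmas 1 and 2, this shows that failure of (G1)–(G4) or (G7) contributes $O(L^{-2})$ to their expectations. We may therefore assume (G7) too.

Let $i$ be a speaker. Lemma 4 gives an old agent $j$ with level at least $-D$ on the side opposite to $m$. From $V_i\ge V_j$ and (2),

$$(S_i-n_im)^2\ge\frac\nu{\nu+t}(S_j-n_jm)^2-\frac{t^2}{2\nu}.$$

Using (9) and $t|m|\le Cb$, we obtain

$$|S_i-n_im|\ge b+t|m|-2D\ell.\tag{15}$$

In particular, $|S_i|\ge b-2D\ell$.

If $S_im\ge0$, the left side of (15) is at most $\max\{|S_i|,t|m|\}$. Then (G7) forces $t|m|\le3D\ell$, so $|\omega|\le CDb$. If $S_im<0$, then $|\omega'|\le\max\{|\omega|,|S_i|\}$. In either case,

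$$|\omega'|\le\max\{|\omega|,CDb\}.$$

At step $TN^{12}$ we have $|\omega|\le CL\,b(TN^{12})\le b(TN^{13})$. So from step $TN^{13}$ on, $|\omega|\le CDb$. This gives $t|m|\le CD\ell$ and $tm^2\le CD^2/L$, which proves the bound on the mean squared error.

Each such later round starts with $r<|S_i|+t|m|\le b+CD\ell$. With (9), this gives $\nu_t=(1+O(D/L))Lt/V$ for $t\ge TN^{14}$. Summation by parts yields

$$\sum_{t/e<s\le t}\frac{\nu_s-\nu_{s-1}}s=(1+o(1))\frac LV.$$

A broadcast at step $s$ contributes $n_i/s$ to this sum. For a nonexceptional speaker, $n_i/s\in[1-4\varepsilon,1]$ by (G4). Exceptional agents make only $O(\sqrt L)$ broadcasts in $(t/e,t]$, since each broadcast has $n_i\ge ct$. Thus $M[t]-M[t/e]=(1+o(1))L/V$, and summing gives the cost.

The bounds on $e[t]$ follow from (3) and the estimates for $\nu_t$ and $m_t$. For the upper bound on the first term of (3), use (9) on (G1)–(G4) and Lemma 1 otherwise. ∎

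### 5.2 Comparison of Performance

Table 1 collects the results. Ordering removes the polynomial penalty, but it does not make a fixed threshold statistically efficient. By Theorem 2, the O-VoIDS posterior contains as many measurements as only $(\log N)/V$ uncensored sensors would supply.

**Table 1** Expected performance in the scalar Gaussian model, for fixed $V$, as $t\to\infty$ and then $N\to\infty$

| Algorithm | Broadcasts by time $t$ | $t\times$ mean squared error | KL error |
|---|---|---|---|
| Full Relay [1] | $Nt$ | $\sim1/N$ | $0$ |
| One sensor alone | $0$ | $\sim1$ | $\Theta(N)$ |
| VoIDS | $N^{\gamma+o(1)}\log t$ | $N^{\gamma/2+o(1)}$ | $N^{1+\gamma/2+o(1)}$ |
| O-VoIDS | $\sim V^{-1}\log N\log t$ | $O\big((\log\log N)^2/\log N\big)$ | $N/(\log N)^{1-o(1)}$ |

## 6 CONCLUSION

For scalar Gaussian measurements and a fixed threshold, a sufficiently large VoIDS network has a worse long-run mean squared error than a single one of its sensors. The cause is an alternating avalanche of simultaneous broadcasts. Its size is set by the minimum of $\sqrt{1+u}-u/(1+u)$, and the resulting exponents do not depend on the threshold. Letting agents speak one at a time in order of value lowers both cost and error.

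The exponents describe expectations, which may be dominated by infrequent avalanches, and they need not describe a typical run. The proofs give no practical estimate of $N_0$, which may be very large. Other exponential families, vector parameters, and the adaptive threshold of [1] are not covered.

## References

[1] B. Mu, G. Chowdhary, and J. P. How, "Efficient distributed sensing using adaptive censoring-based inference," *Automatica*, vol. 50, no. 6, pp. 1590–1602, 2014.

[2] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 32, no. 2, 1996.

[3] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Asymptotic performance of a censoring sensor network," *IEEE Transactions on Information Theory*, vol. 53, no. 11, pp. 4191–4209, 2007.

[4] M. Çetin, L. Chen, J. Fisher III, A. Ihler, R. Moses, M. Wainwright, and A. Willsky, "Distributed fusion in sensor networks," *IEEE Signal Processing Magazine*, vol. 23, no. 4, pp. 42–55, 2006.

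[5] M. Calvo-Fullana and J. P. How, "Distributed filtering with value of information censoring," arXiv:2204.00474, 2022.

[6] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," *Annals of Statistics*, vol. 40, 2012.

[7] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," *Nonlinear Analysis: Hybrid Systems*, art. 101494, 2024.

[8] M. Biroli, S. N. Majumdar, and G. Schehr, "First passage resetting gas," arXiv:2512.00440, 2025.

[9] B. Karamched, S. Stolarczyk, Z. P. Kilpatrick, and K. Josić, "Bayesian evidence accumulation on social networks," *SIAM Journal on Applied Dynamical Systems*, vol. 19, 2020.

[10] F. Delarue, J. Inglis, S. Rubenthaler, and E. Tanré, "Particle systems with a singular mean-field self-excitation. Application to neuronal networks," *Stochastic Processes and their Applications*, vol. 125, 2015.

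[11] R. S. Blum and B. M. Sadler, "Energy efficient signal detection in sensor networks using ordered transmissions," *IEEE Transactions on Signal Processing*, vol. 56, no. 7, 2008.

[12] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[13] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
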